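# Minimax estimator in regression model. An information bound and its attainment

Claude

*Autonomous unpublished manuscript*

**Abstract.** For errors with finite Fisher information, we bound from below the error of the minimax estimator, with ties broken lexicographically, uniformly over designs with $N$ observations and $q$ regressors. For the constant term, the bound gives the order of the risk of the best design when $3\le q\le N/4$ and the errors are symmetric and satisfy the von Mises condition with index in $(-1/2,1/2)$. If the index is zero and the hazard rate is unbounded, the bound is asymptotically attained as $q\to\infty$, $q/N\to0$. For standard normal errors, the least mean squared error is then asymptotic to $1/(2q\ln(N/q))$.

## 1 Introduction

Let the observations be

$$y_j=\sum_{i=1}^q\theta_ix_{ji}+\epsilon_j,\qquad j=\overline{1,N},\tag{1}$$

where the $\epsilon_j$ are independent random variables (r.v.-s) with common distribution function (d.f.) $F$. The matrix $X=(x_{ji})$ is nonrandom, has rows $x_j$, and has rank $q<N$. Any minimizer of $\max_j|y_j-x_j\tau|$ over $\tau\in\mathbb R^q$ is called a minimax estimator (MME), or Chebyshev estimator, of $\theta$.

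Ivanov, Matsak and Polotskiy [8] studied MME for symmetric errors and designs consisting of a fixed number of points, each repeated $n$ times. They obtained the rate $b_n^{-1}$, where $b_n$ is the scaling constant for the maximum of $n$ errors, provided that $b_n\to\infty$. They also showed that MME of a location parameter is inconsistent for Laplace errors. Knight [10] found the limit law of MME for more general designs with $q$ fixed. Yi and Neykov [15] proved nonasymptotic bounds for bounded, mainly uniform, errors and random designs, among them a lower bound for MME under a Gaussian design.

We ask how far the rate in [8] can be improved if the design is chosen freely and $q$ may grow.

**Definition 1.** Let $\mathcal M$ be the set of all MMEs, and let $\hat\theta$ be its lexicographically smallest element. Put

$$\mathcal R(X)=\mathbb E\max_{\tau\in\mathcal M}(\tau_1-\theta_1)^2,\qquad \mathcal R_{N,q}=\inf_X\mathcal R(X).$$

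The infimum is over matrices of full column rank with $N$ rows and at most $q$ columns such that $x_{j1}=1$ and $|x_{ji}|\le1$ for all $j,i$.

Two special cases of our theorems illustrate the answer.

**Statement 1.** *Let $q\to\infty$ and $q/N\to0$.*

*(i) For standard normal errors, $\mathcal R_{N,q}\sim\dfrac1{2q\ln(N/q)}$.*

*(ii) For standard logistic errors, $\mathcal R_{N,q}\sim 1/q$. Moreover, $\mathcal R_{N,q}\ge1/(q+1)$ for all $N>q$.*

**Remark 1.** The risk does not depend on $\theta$, so we may take $\theta_2=\dots=\theta_q=0$. Statement 1 thus gives the exact amount by which irrelevant regressors can improve MME of a location parameter.

The lower bound rests on the fact that MME is determined by $q+1$ observations and merely confines the others to intervals. The same fact underlies the coverage theorem of Garatti and Campi [4] and the sampling lemma of Gärtner and Welzl [5]. Our conditioning argument is a fixed-design analogue of the spatial Markov property of Poisson hulls; see Last and Molchanov [11]. The information in extreme order statistics of a single sample was studied by Janssen and Marohn [9]. We know of no earlier information bound for MME that is uniform over designs, and of no earlier evaluation of $\mathcal R_{N,q}$.

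## 2 The main theorems

Our first assumption is as follows.

**(A1)** $F$ has an absolutely continuous density $f$, and $I=\mathbb E\psi(\epsilon_1)^2<\infty$, where $\psi=-f'/f$.

For an open interval $A$, possibly empty or unbounded, put

$$I(A)=\int_{\mathbb R\setminus A}\psi^2f+\frac{\big(\int_A\psi f\big)^2}{\int_Af},\qquad \frac00=0.$$

This is the Fisher information about a shift in one observation that is censored on $A$. Let $J$ be the smallest nondecreasing concave function on $[0,1]$ such that $I(A)\le J(\mathbb P(\epsilon_1\notin A))$ for all $A$.

Since $\int\psi f=0$, the Cauchy–Schwarz inequality gives

$$I(A)\le I,\qquad I(A)\le\frac1{1-u}\int_{\mathbb R\setminus A}\psi^2f\quad\text{if } u=\mathbb P(\epsilon_1\notin A)<1.\tag{2}$$

Thus for any $\delta>0$ there is $u_0>0$ such that $I(A)\le\delta+Iu/u_0$ for all $A$. Consequently, $J(u)\to0$ as $u\to0$.

**Theorem 1.** *Assume (A1), and let $X$ be any matrix of rank $q<N$. There are numbers $p_j\in[0,1]$ with $\sum_jp_j=q+1$ such that*

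$$(c^Th)^2\le\operatorname{Var}(c^T\hat\theta)\sum_{j=1}^NJ(p_j)(x_jh)^2\tag{3}$$

*for all $c,h\in\mathbb R^q$ for which the variance is finite. With $J_*=J((q+1)/N)$, we also have:*

*(i) If $|x_{j1}|\le1$ for all $j$, then*

$$\mathbb E(\hat\theta_1-\theta_1)^2\ge\frac1{NJ_*},\qquad \mathbb P(|\hat\theta_1-\theta_1|<\rho)\le\rho\sqrt{NJ_*},\quad\rho>0.$$

*(ii) If $x_j(X^TX)^{-1}x_j^T\le h_0q/N$ for all $j$, then $\mathbb E\|X(\hat\theta-\theta)\|_2^2\ge q/(h_0J_*)$.*

**Remark 2.** It was noted in [8] that MME converges faster than least squares for Weibull-type errors with exponent $\alpha<2$. Theorem 1 gives a converse. Under (A1), if $q=o(N)$, no sequence of designs with $|x_{j1}|\le1$ makes $\hat\theta_1$ even $\sqrt N$-consistent.

To evaluate the bound, we need some extreme value theory. Let $x_F$ be the right endpoint of $F$.

**(A2)** The density $f$ is even, positive on $(-x_F,x_F)$, and continuously differentiable near $x_F$. It satisfies the von Mises condition $((1-F)/f)'(x)\to\gamma$ as $x\uparrow x_F$, where $|\gamma|<1/2$.

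This covers the Gumbel type ($\gamma=0$) and the Fréchet and Weibull types with exponent $\alpha=1/|\gamma|>2$. For $s\ge2$, set

$$a(s)=F^{-1}(1-1/s),\qquad b(s)=sf(a(s)),\qquad \bar b(s)=\max_{2\le s'\le s}b(s').$$

Thus $b(s)$ is the hazard rate at $a(s)$, and $b(n)$ can serve as the constant $b_n$ of [8].

Let $Z_n$ and $W_n$ be the maximum and minimum of $n$ errors. We use the following known facts under (A1) and (A2).

- The function $b$ varies regularly with index $-\gamma$. The r.v.-s $b(n)(Z_n-a(n))$ converge in distribution to the law with d.f. $\exp(-(1+\gamma x)^{-1/\gamma})$, which is $\Lambda(x)=\exp(-e^{-x})$ for $\gamma=0$ [6, Chap. 1].
- Their second moments converge to that of the limit ([13]; [6, Sect. 5.3]). Hence their squares are uniformly integrable.
- $Z_n$ and $W_n$ are asymptotically independent [12, Sect. 1.8].

**Theorem 2.** *Under (A1) and (A2), there are constants $C_1,C_2>0$, depending only on $F$, such that for $3\le q\le N/4$,*

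$$\frac{C_1}{q\,\bar b(N/q)^2}\le\mathcal R_{N,q}\le\frac{C_2}{q\,\bar b(N/q)^2}.$$

The constant can be found in the Gumbel case when $b$ is unbounded, in particular under the condition $b_n\to\infty$ of [8].

**Theorem 3.** *Assume (A1) and (A2) with $\gamma=0$, and let $q\to\infty$, $q/N\to0$. Then:*

*(i) $\limsup q\,b(N/q)^2\,\mathcal R_{N,q}\le1$.*

*(ii) If $b$ is unbounded, then $q\,\bar b(N/q)^2\,\mathcal R_{N,q}\to1$.*

**Corollary 1.** *Assume (A1), (A2) and $3\le q=q_N\le N/4$. Designs as in Definition 1 for which every MME of $\theta_1$ is consistent exist if and only if $q\,\bar b(N/q)^2\to\infty$.*

**Example 1.** For the Laplace density $\frac12e^{-|x|}$, we have $b=1$ and $\psi^2=1$. By (2), $J(u)\le2u$. Hence $\mathcal R_{N,q}\ge1/(2q+2)$, while $\limsup q\mathcal R_{N,q}\le1$ in the regime of Theorem 3. So the inconsistency in [8, Example 2] can be removed precisely when $q\to\infty$.

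The gain cannot be shared by all the coefficients. By Theorem 1(ii),

$$N^{-1}\mathbb E\|X(\hat\theta-\theta)\|_2^2\ge1/(4h_0).$$

**Example 2.** Let $3\le q\le N/4$. For Student errors with more than two degrees of freedom, $\mathcal R_{N,q}\asymp1/q$. For the density proportional to $(1-x^2)_+^{\alpha-1}$ with $\alpha>2$, we get $\mathcal R_{N,q}\asymp q^{-1}(q/N)^{2/\alpha}$.

**Remark 3.** If $\mathbb E\epsilon_1^2<\infty$, the value $\mathcal R_{N,q}$ does not change when the infimum is restricted to designs for which MME is always unique.

**Remark 4.** When MME is not unique, a tie-breaking rule can bring in further information. For a design of $q$ repeated points, [8, Theorem 3] selects the solution that fits the $q$ midranges. This solution uses $2q$ observations, and Theorem 1 holds for it with $2q$ in place of $q+1$.

For a Hadamard design and normal errors, with $N/q\to\infty$, its first coordinate has variance asymptotic to $(\pi^2/12)/(q\,b(N/q)^2)$. The order in Theorem 2 is therefore implicit in [8] for that particular solution, but this gives no bound on $\mathcal R(X)$. The constant 1 in Theorem 3 refers to the risk in Definition 1.

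**Remark 5.** Our designs are small perturbations of designs with repeated points. They are built to show that the bound is sharp, not for practical use. We do not find the exact constant for Laplace errors, for $\gamma\ne0$, or for $q\asymp N$.

## 3 Proofs of the main results

Put $\hat d=\hat\theta-\theta$, let $\hat\Delta$ be the maximal absolute residual, and set

$$\mathcal D=\{(d,\Delta)\in\mathbb R^{q+1}:\ e(\epsilon_j-x_jd)\le\Delta,\ e=\pm1,\ j=\overline{1,N}\}.$$

Order $\mathbb R^{q+1}$ lexicographically by $(\Delta,d_1,\dots,d_q)$. Then $(\hat d,\hat\Delta)$ is the least point of $\mathcal D$, and it is a vertex.

**Lemma 1.** *For almost every $\epsilon\in\mathbb R^N$, exactly $q+1$ inequalities are tight at each vertex of $\mathcal D$. They have distinct indices $j$ and linearly independent normals.*

*Proof.* Outside a finite union of proper subspaces, two things hold. First, $\epsilon$ is not in the range of $X$, so $\Delta>0$ on $\mathcal D$ and at most one inequality is tight for each $j$. Second, no $q+2$ equations $x_jd+e_j\Delta=\epsilon_j$ with distinct $j$ and $e_j=\pm1$ have a common solution. Since every vertex has $q+1$ independent tight inequalities, the lemma follows. ∎

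Let $B$ be the set of indices that are tight at $(\hat d,\hat\Delta)$, and let $e=(e_j)_{j\in B}$ be their signs. Put $p_j=\mathbb P(j\in B)$, so that $\sum_jp_j=q+1$. Let $\mathcal F$ be the $\sigma$-field generated by $B$, $e$ and $(\epsilon_j)_{j\in B}$. Then $\hat d$ is a.s. equal to an $\mathcal F$-measurable vector.

**Lemma 2.** *Under (A1), the r.v.-s $\eta_j=\mathbb E(\psi(\epsilon_j)\mid\mathcal F)$ are orthogonal, and $\mathbb E\eta_j^2\le J(p_j)$.*

*Proof.* Call a set $B$ of $q+1$ indices with signs $e$ a *basis* if the corresponding inequalities have independent normals and define a cone whose least point is its apex. This property does not depend on $\epsilon$, since a change of $\epsilon$ only translates the cone. The apex $(d,\Delta)$ is a linear function of $\epsilon_B=(\epsilon_j)_{j\in B}$. Define the cell of the basis by

$$\Delta>0,\qquad \epsilon_j\in A_j(\epsilon_B):=(x_jd-\Delta,\ x_jd+\Delta)\quad\text{for all }j\notin B.\tag{4}$$

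On this cell the apex belongs to $\mathcal D$ and is the least point of a set containing $\mathcal D$. So it equals $(\hat d,\hat\Delta)$, and the tight inequalities are exactly those of the basis. The cells are therefore disjoint. By Lemma 1, they cover almost all of $\mathbb R^N$, because near its least vertex $\mathcal D$ coincides with the cone of the tight inequalities.

By the product form of (4), given $\mathcal F$, the errors with $j\notin B$ are independent and have law $F$ conditioned on $A_j(\epsilon_B)$. Hence, for $i\ne j$,

$$\mathbb E\eta_i\eta_j=\mathbb E\,\psi(\epsilon_i)\psi(\epsilon_j)=0.$$

Now fix all errors except $\epsilon_j$. The resulting line meets at most one cell with $j\notin B$. Indeed, the apex for any such cell is the least point of the polyhedron defined by the inequalities with indices other than $j$. This point determines $B$ and $e$.

By (4), the line meets that cell in an open interval $A$; put $A=\emptyset$ if there is no such cell. Outside $A$ we have $\eta_j=\psi(\epsilon_j)$, and on $A$ we have $\eta_j=\int_A\psi f/\int_Af$. Thus

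$$\mathbb E(\eta_j^2\mid\epsilon_i,\ i\ne j)=I(A)\le J\big(\mathbb P(j\in B\mid\epsilon_i,\ i\ne j)\big),$$

and Jensen's inequality completes the proof. ∎

*Proof of Theorem 1.* We have $\hat d(\epsilon+Xh)=\hat d(\epsilon)+h$. So, for a bounded $C^1$ function $g$ with bounded derivative,

$$\mathbb Eg(c^T\hat d+s\,c^Th)=\int g(c^T\hat d(z))\prod_jf(z_j-s\,x_jh)\,dz.$$

Since $f'\in L^1$, the product is differentiable in $s$ in the $L^1$ norm. Differentiating at $s=0$ and conditioning on $\mathcal F$, we obtain

$$c^Th\;\mathbb Eg'(c^T\hat d)=\mathbb E\Big[g(c^T\hat d)\sum_j(x_jh)\eta_j\Big].$$

By Lemma 2,

$$\big(c^Th\;\mathbb Eg'(c^T\hat d)\big)^2\le\mathbb Eg(c^T\hat d)^2\sum_jJ(p_j)(x_jh)^2.\tag{5}$$

Taking $g(x)=K\tanh((x-\mathbb Ec^T\hat d)/K)$ and letting $K\to\infty$ gives (3).

(i) By concavity, $\sum_jJ(p_j)\le NJ_*$. The first inequality is then (3) with $c=h=(1,0,\dots,0)^T$. For the second, apply (5) to functions with $|g|\le\rho$ and $0\le g'\uparrow\mathbf 1_{(-\rho,\rho)}$.

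(ii) We may assume that $\hat d$ has finite second moments. By (3) with $c=h$, the matrix $\mathcal I=\sum_jJ(p_j)x_j^Tx_j$ is positive definite. With $h=\mathcal I^{-1}c$, (3) gives $\operatorname{Cov}\hat d\succeq\mathcal I^{-1}$. By the inequality between the arithmetic and harmonic means,

$$\mathbb E\|X\hat d\|_2^2\ge\operatorname{tr}(X^TX\mathcal I^{-1})\ge\frac{q^2}{\operatorname{tr}((X^TX)^{-1}\mathcal I)}=\frac{q^2}{\sum_jJ(p_j)\,x_j(X^TX)^{-1}x_j^T}\ge\frac q{h_0J_*}.\qquad∎$$

**Lemma 3.** *Under (A1) and (A2), $J(u)\le Cu\,\bar b(1/u)^2$ for $0<u\le1/2$. If $\gamma=0$ and $b$ is unbounded, then $J(u)\le(1+o(1))\,u\,\bar b(1/u)^2$ as $u\to0$.*

*Proof.* The function $\bar b$ varies regularly with index $\gamma_-=\max(-\gamma,0)<1/2$. For $\gamma>0$ it is eventually constant, and for $\gamma\le0$ this follows from the uniform convergence theorem [1, Chap. 1].

Put $H(u)=\int_0^u\bar b(1/v)^2dv$ for $u\le1/2$. This function is increasing and concave. By Karamata's theorem, $H(u)\sim u\,\bar b(1/u)^2/(1-2\gamma_-)$ as $u\to0$.

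The von Mises condition says that $\psi(a(s))/b(s)\to1+\gamma$. Given $\delta\in(0,1/2)$, choose $u_0\in(0,\delta]$ such that $|\psi(a(1/v))|\le(1+\gamma+\delta)b(1/v)$ for $v\le u_0$. Suppose that the two tails outside $A$ have probabilities $u_1,u_2$, with $u=u_1+u_2\le u_0$. By symmetry,

$$\int_{\mathbb R\setminus A}\psi^2f\le(1+\gamma+\delta)^2\big(H(u_1)+H(u_2)\big)\le(1+\gamma+\delta)^2\,2H(u/2).$$

Together with (2), this shows that for every $A$, with $u=\mathbb P(\epsilon_1\notin A)$,

$$I(A)\le\frac{(1+\gamma+\delta)^2}{1-\delta}\,2H(u/2)+\frac{Iu}{u_0}.$$

The right side is increasing and concave in $u$, so it dominates $J$. This gives the first claim. If $\gamma=0$ and $b$ is unbounded, the last term is negligible as $u\to0$, and letting $\delta\to0$ gives the second. ∎

We turn to the construction. It uses many copies of a small design and a perturbation that drives each copy to a prescribed vertex of its solution set.

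A *template* is a $k\times(m+1)$ matrix of one of the following two kinds. Its rows $v_l$ act on $z=(\mu_1,\dots,\mu_m,t)$. To each template we attach a number $\kappa$ and a function $T$ of $\xi=(\zeta,\zeta')\in\mathbb R^k\times\mathbb R^k$, where the coordinates of $\zeta$ and $\zeta'$ are indexed by the rows.

- In the *trivial* template, $m=0$, $k=1$ and $v_1z=t$. Put $\kappa=1$ and $T(\xi)=\zeta_1$.
- A *nontrivial* template is given by $m\ge1$, $K\ge1$ and a finite nonempty set $\mathcal W$ of probability vectors in $\mathbb R^m$. Its rows are
$$v_lz=\mu_l,\quad l=\overline{1,m},\qquad v_wz=(K+1)t-K\,w\cdot\mu,\quad w\in\mathcal W.$$
Writing $w\cdot\zeta=\sum_{l\le m}w_l\zeta_l$, put
$$\kappa=\frac{K-1}{K+1},\qquad T(\xi)=\min_{w\in\mathcal W}\frac{K\,w\cdot\zeta-\zeta'_w}{K+1}.$$

In both cases the rank is $m+1$ and every row sums to 1. Also $|T(\xi)|\le S$, where $S=\|\xi\|_\infty$. For $D\in\mathbb R$, set

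$$\mathcal P(\xi,D)=\{z:\ \zeta_l-D\le v_lz\le D-\zeta'_l\ \text{ for every row }l\}.$$

**Lemma 4.** *For each template there are a linear form $\lambda$ and a constant $C$ with the following property. On every nonempty $\mathcal P(\xi,D)$, the form $\lambda$ has a unique minimizer, whose last coordinate $t(\xi,D)$ satisfies*

$$|t(\xi,D)+\kappa D-T(\xi)|\le CS\,\mathbf 1\{D\le CS\}.\tag{6}$$

*Proof.* For the trivial template, take $\lambda(z)=t$; the left side of (6) is then zero.

Otherwise, take $\lambda(z)=\sum_l\lambda_l\mu_l-t$ with $\lambda_l\ge1$. The edges of all the polytopes $\mathcal P(\xi,D)$ are parallel to finitely many lines. Choose the $\lambda_l$ so that $\lambda$ vanishes on none of these lines. Then the minimizer is unique.

Let $z^*$ have coordinates $\mu_l=\zeta_l-D$ and $t=T(\xi)-\kappa D$. Any $z\in\mathcal P(\xi,D)$ satisfies

$$\nu_l:=\mu_l-\zeta_l+D\ge0,\qquad t\le T(\xi)-\kappa D+\frac K{K+1}\sum_l\nu_l.$$

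Hence $\lambda(z)\ge\lambda(z^*)$.

Suppose that $D\ge(K+1)S$. Then $z^*$ satisfies the constraints with $l\le m$. Moreover, $v_wz^*=D+(K+1)T(\xi)-K\,w\cdot\zeta$, so

$$\zeta_w-D\le D-(2K+1)S\le v_wz^*\le D-\zeta'_w.$$

Thus $z^*$ is the minimizer, and the left side of (6) is zero.

Suppose that $D<(K+1)S$. Since the polytope is nonempty, $D\ge-S$. At any of its points, $|v_lz|\le(K+2)S$ for all rows, and $t$ is a convex combination of these values. So (6) holds with $C=2K+4$. ∎

The next lemma is a form of the classical perturbation argument for linear programs; compare [14].

**Lemma 5.** *Let $X_0$ have full column rank and more rows than columns, and let $\epsilon$ be as in Lemma 1 for $X_0$. For a linear form $L$ and $\omega\in\mathbb R^N$, define $X_\delta\beta=X_0\beta+\delta L(\beta)\omega$. Let $\mathcal M_\delta$ be the set of minimizers of $\|\epsilon-X_\delta\beta\|_\infty$, and let $\Delta_0$ be the minimum for $\delta=0$. Suppose that*

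$$u^TX_0=0,\qquad\|u\|_1=1,\qquad u^T\epsilon=\Delta_0,\qquad u^T\omega\ne0,$$

*and put $\sigma=-\operatorname{sign}(u^T\omega)$. Then, as $\delta\downarrow0$, every limit point of the sets $\mathcal M_\delta$ minimizes $\sigma L$ on $\mathcal M_0$. Moreover, $\|\beta\|_\infty\le C\|\epsilon\|_\infty$ on $\mathcal M_\delta$ for $\delta\le\delta_0$, where $C$ and $\delta_0>0$ do not depend on $\epsilon$.*

*Proof.* On $\mathcal M_\delta$ we have $\|X_\delta\beta\|_\infty\le2\|\epsilon\|_\infty$, which gives the last claim. By continuity, limit points lie in $\mathcal M_0$. For any $\beta$,

$$\|\epsilon-X_\delta\beta\|_\infty\ge u^T(\epsilon-X_\delta\beta)=\Delta_0+\delta|u^T\omega|\,\sigma L(\beta).\tag{7}$$

Let $\beta^*$ be a vertex of $\mathcal M_0$ that minimizes $\sigma L$. Let $(B,e)$ describe the tight inequalities at the vertex $(\beta^*,\Delta_0)$. Equality holds in (7) for $\delta=0$ and $\beta=\beta^*$. Hence $u_j=0$ off $B$, and $u_je_j\ge0$ on $B$.

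By Lemma 1, for small $\delta$ the equations $\epsilon_j-(X_\delta\beta)_j=e_j\Delta$, $j\in B$, have a solution $(\beta_\delta,\Delta_\delta)$ that tends to $(\beta^*,\Delta_0)$. The other inequalities stay strict. So equality holds in (7) at $\beta_\delta$, and therefore $\sigma L(\beta)\le\sigma L(\beta_\delta)$ for all $\beta\in\mathcal M_\delta$. It remains to let $\delta\to0$. ∎

Fix a template, an even number $G\ge2$ and an integer $n\ge2$ such that $Gkn+2\le N$. Split the observations into groups $0,1,\dots,G$. Each group $g\ge1$ consists of $k$ blocks of size $n$, and group $0$ contains the rest.

The parameter is $\beta=(\beta_0,z_1,\dots,z_G)$, with $z_g\in\mathbb R^{m+1}$. Define $X_0\beta$ to be $\beta_0$ on group $0$ and $v_lz_g$ on block $l$ of group $g$.

Let $Z_{gl}$ and $W_{gl}$ be the largest and smallest errors in that block, and let $\Delta_0$ be the maximal absolute residual of MME for $X_0$. With $a=a(n)$ and $b=b(n)$, put

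$$\xi_g=\big(b(Z_{gl}-a),\ b(-W_{gl}-a)\big)_l,\qquad S_g=\|\xi_g\|_\infty,\qquad D=b(\Delta_0-a).$$

Below, $\|\cdot\|$ denotes the $L^2$ norm of an r.v.

**Lemma 6.** *Under (A1) and (A2), if $1+G(m+1)\le q$, then*

$$b\sqrt{G\,\mathcal R_{N,q}}\le\sqrt{\operatorname{Var}T(\xi_1)}+C\big\|S_1\mathbf 1\{D\le CS_1\}\big\|+\frac{C+2}{\sqrt G}\Big\|\max_gS_g\Big\|,\tag{8}$$

*where $C$ is the constant in Lemma 4.*

*Proof.* We first define the design. Let $t_g$ be the last coordinate of $z_g$, and put

$$s_g=(-1)^g,\qquad L(\beta)=\sum_{g=1}^Gs_g\lambda(z_g),\qquad\vartheta(\beta)=\frac1G\sum_{g=1}^Gt_g.$$

For each group, consider the polytope of vectors $u$ supported on that group with $u^TX_0=0$ and $\|u\|_1\le1$. Each group has more observations than parameters, so the vertices of this polytope have $\|u\|_1=1$. Choose $\omega$ not orthogonal to any of these finitely many vertices, and define $X_\delta$ as in Lemma 5.

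Let $\mathbf 1$ denote a vector of ones. Since $\sum_gs_g=0$, we have $X_\delta\mathbf 1=\mathbf 1$, and clearly $\vartheta(\mathbf 1)=1$. Complete $\mathbf 1$ to a basis of the parameter space by sufficiently short vectors from $\ker\vartheta$. In this basis, for small $\delta$, the design $X_\delta$ is admissible in Definition 1, with $\theta_1=\vartheta(\beta)$. We take the true parameter to be zero.

Next, we find the limit of MME as $\delta\downarrow0$. Let $\Delta^{(g)}$ be the optimal maximal residual for group $g$ alone, so that $\Delta_0=\max_g\Delta^{(g)}$. By duality, $\Delta^{(g)}$ is the maximum of $u^T\epsilon$ over the vertices for group $g$. These r.v.-s are independent and have continuous laws, so the largest has an a.s. unique index $g^*$.

Apply Lemma 5 with the first optimal vertex $u$ for group $g^*$, in some fixed order. The sign $\sigma$ is then determined by $g^*$ and the errors in that group. The set $\mathcal M_0$ is the product of an interval for $\beta_0$ and the polytopes $b^{-1}\mathcal P(\xi_g,D)$.

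Let $\bar\xi$ be $\xi$ with $\zeta$ and $\zeta'$ interchanged. Then $-\mathcal P(\xi,D)=\mathcal P(\bar\xi,D)$. Put $\tilde\xi_g=\xi_g$ if $\sigma s_g=1$, and $\tilde\xi_g=\bar\xi_g$ otherwise. At every minimizer of $\sigma L$ on $\mathcal M_0$,

$$bt_g=\sigma s_g\,t(\tilde\xi_g,D).$$

Since $\sum_gs_g=0$, all these minimizers satisfy

$$Gb\,\vartheta=\sigma\sum_{g=1}^Gs_gU_g,\qquad U_g=t(\tilde\xi_g,D)+\kappa D-\mathbb ET(\xi_1).$$

The errors have finite variance by (A2). So Lemma 5 and dominated convergence give

$$Gb\sqrt{\mathcal R_{N,q}}\le Gb\lim_{\delta\downarrow0}\sqrt{\mathcal R(X_\delta)}=\Big\|\sum_{g=1}^Gs_gU_g\Big\|.\tag{9}$$

It remains to estimate this norm. Condition on $g^*$ and the errors in group $g^*$, which fixes $D$ and $\sigma$. The other groups are then independent, each conditioned on $\Delta^{(g)}<\Delta_0$. This condition is invariant under a change of sign of the errors in the group, and that change turns $\xi_g$ into $\bar\xi_g$.

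Let $\sum'$ denote summation over $1\le g\le G$ with $g\ne g^*$. The $\tilde\xi_g$ with these indices are conditionally i.i.d., with the same conditional law as the $\xi_g$. Since $|\sum's_g|\le1$, it follows that

$$\mathbb E\Big({\sum}'s_gU_g\Big)^2\le\mathbb E{\sum}'U_g^2.$$

It also follows that

$$\mathbb E{\sum}'\big(T(\tilde\xi_g)-\mathbb ET(\xi_1)\big)^2=\mathbb E{\sum}'\big(T(\xi_g)-\mathbb ET(\xi_1)\big)^2\le G\operatorname{Var}T(\xi_1).$$

By (6), Minkowski's inequality and the exchangeability of groups $1,\dots,G$,

$$\Big\|{\sum}'s_gU_g\Big\|\le\sqrt{G\operatorname{Var}T(\xi_1)}+C\sqrt G\,\big\|S_1\mathbf 1\{D\le CS_1\}\big\|.$$

If $g^*\ge1$, there is one more term, and (6) gives $|U_{g^*}|\le(C+1)\max_gS_g+\mathbb ES_1$. Substituting these bounds into (9) proves (8). ∎

*Proof of Theorem 2.* Since $J$ is nondecreasing, Theorem 1(i) gives

$$\mathcal R_{N,q}\ge\frac1{NJ((q+1)/N)}.\tag{10}$$

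The lower bound now follows from Lemma 3.

For the upper bound, use the trivial template. Let $G$ be the largest even integer not exceeding $q-1$, so that $G\ge q/2$. Let $n$ maximize $b(n)$ over the integers in $[2,N/(2q)]$. By regular variation, $b(n)\asymp\bar b(N/q)$. Since $\|\max_gS_g\|\le\sqrt G\,\|S_1\|$, the right side of (8) is at most $(2C+3)\|S_1\|$. This is bounded uniformly in $n$. ∎

*Proof of Theorem 3.* The lower bound in (ii) follows from (10) and Lemma 3.

For the upper bounds, fix a nontrivial template. Let $G$ be the largest even integer with $1+G(m+1)\le q$, so that $q/G\to m+1$. For (i), take $n=\lfloor N/(2kq)\rfloor$. For (ii), let $n$ maximize $b(n)$ over the integers in $[2,N/(2kq)]$. In both cases $n\to\infty$. By slow variation, $b(n)\sim b(N/q)$ in the first case and $b(n)\sim\bar b(N/q)$ in the second.

The vector $\xi_1$ converges in distribution to a vector $\xi=(\zeta,\zeta')$ whose coordinates are independent with d.f. $\Lambda$. The r.v.-s $S_1^2$ are uniformly integrable. Hence $\operatorname{Var}T(\xi_1)\to\operatorname{Var}T(\xi)$ and $\mathbb E\max_gS_g^2=o(G)$.

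Since the polytopes $\mathcal P(\xi_g,D)$ are nonempty,

$$D\ge\max_{1\le g\le G}b\Big(\frac{Z_{g1}-W_{g1}}2-a\Big).$$

The terms on the right are i.i.d. and converge in distribution to $(\zeta_1+\zeta'_1)/2$, which is unbounded above. As $G\to\infty$, this implies $D\to\infty$ in probability. So the last two terms of (8) tend to zero.

Let $\ell$ be the upper limit of $q\,b(N/q)^2\mathcal R_{N,q}$ in case (i), and of $q\,\bar b(N/q)^2\mathcal R_{N,q}$ in case (ii). We have shown that $\ell\le(m+1)\operatorname{Var}T(\xi)$ for every nontrivial template. Put $\phi(\zeta)=\min_{w\in\mathcal W}w\cdot\zeta$. Since $|T(\xi)-\phi(\zeta)|\le2S/(K+1)$, letting $K\to\infty$ gives

$$\ell\le(m+1)\operatorname{Var}\phi(\zeta).\tag{11}$$

We now choose $\phi$ to approximate the efficient $L$-estimator of a Gumbel location parameter; compare [3]. For integers $2\le R\le m$, let

$$\phi(\zeta)=\frac R{R-1}\sum_{i=2}^R\frac1{i(i-1)}\binom mi^{-1}\sum_{E\subset\{1,\dots,m\},\ |E|=i}\ \min_{l\in E}\zeta_l.$$

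This is a convex combination of minima of coordinates. It therefore has the form $\min_{w\in\mathcal W}w\cdot\zeta$ for a finite set $\mathcal W$ of probability vectors.

It is also a $U$-statistic of degree $R$ whose kernel is square integrable and does not depend on $m$. By Hoeffding's variance formula [7], $m\operatorname{Var}\phi(\zeta)\to\operatorname{Var}\chi(\zeta_1)$ as $m\to\infty$, where

$$\chi(x)=\frac R{R-1}\sum_{i=1}^{R-1}\frac1i\,\mathbb E\min(x,\zeta_1,\dots,\zeta_i).$$

We have

$$0\le\chi'(x)=\frac R{R-1}\sum_{i=1}^{R-1}\frac{(1-\Lambda(x))^i}i\le-\frac R{R-1}\ln\Lambda(x)=\frac R{R-1}e^{-x}.$$

Thus $|\chi(x)-\chi(x')|\le\frac R{R-1}|e^{-x}-e^{-x'}|$. The r.v. $e^{-\zeta_1}$ is standard exponential, so $\operatorname{Var}\chi(\zeta_1)\le(R/(R-1))^2$. Letting $m\to\infty$ in (11), and then $R\to\infty$, we get $\ell\le1$. ∎

*Proof of Statement 1.* For normal errors, $\gamma=0$ and $\bar b(s)=b(s)\sim\sqrt{2\ln s}$, so (i) follows from Theorem 3(ii).

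For logistic errors, $\gamma=0$ and $b(s)=1-1/s$. The score $\psi(\epsilon_1)=2F(\epsilon_1)-1$ is uniform on $(-1,1)$. If $\mathbb P(\epsilon_1\notin A)=u$, then

$$I(A)=I-(1-u)\operatorname{Var}(\psi(\epsilon_1)\mid\epsilon_1\in A)=\frac{1-(1-u)^3}3\le u.$$

Hence $J(u)\le u$, and (ii) follows from (10) and Theorem 3(i). ∎

Sufficiency in Corollary 1 follows from Theorem 2. Necessity follows from the second inequality of Theorem 1(i) and Lemma 3.

To justify Remark 3, note that if $X'\to X$, then limit points of MMEs for $X'$ are MMEs for $X$. Their errors are bounded by a multiple of $\|\epsilon\|_\infty$, so $\limsup\mathcal R(X')\le\mathcal R(X)$. Designs whose maximal minors are all nonzero are dense among the admissible designs. For them MME is unique by Haar's theorem [2, Chap. 3].

Finally, for the midrange solution in Remark 4, let $B$ consist of the positions of the maximum and the minimum in each block. Let $A_j$ be the interval between these two values in the block of $j$. The resulting cells again have product form, and a line in direction $j$ meets at most one cell with $j\notin B$. So the proofs of Lemma 2 and Theorem 1 apply with $\sum_jp_j=2q$.
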